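\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\A}{\mathcal A_{\mathcal E}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bp}{\mathbf p}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bXi}{\boldsymbol\Xi}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{ABSOLUTELY CONTINUOUS JUMPS LOWER THE DISCOUNT THRESHOLD IN THE MAXIMUM PRINCIPLE FOR INFINITE HORIZON DELAY EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsf{Keywords: Infinite horizon; Stochastic delay equation; L\'evy noise; Maximum principle; Time-advanced BSDE; Transversality; Coupling; Partial information.\\[4pt]
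2020 Mathematics Subject Classification: Primary 93E20, 34K50. Secondary 49K45, 60H10, 60J76.}

\begin{abstract}
We prove a necessary maximum principle for stochastic delay equations with jumps on an infinite horizon, in which the existence and decay of the adjoint process are conclusions. The data are $C^1$ and Lipschitz in the state, and the reward has bounded oscillation in the state. Either the control set is convex and the data are $C^1$ in the control, or the noise is uncontrolled. Let $\Lambda$ be the intensity of a family of jumps whose marks have a density and act smoothly and nondegenerately on the state. We assume that the coefficients do not depend on past values of these marks, and that the controller learns the marks, if at all, together with the full (possibly delayed) history. If $\Lambda=\infty$, the principle holds for every discount rate $\beta>0$. If $\Lambda<\infty$ and the other noise terms contain no delay, it holds when $\beta+\Lambda$ exceeds an explicit growth constant. For equations with a point delay this threshold cannot be lowered in general. The Brownian part may vanish, and the L\'evy density need only be measurable.
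\end{abstract}

\section{Introduction}

We study the controlled stochastic delay equation
\begin{equation}\label{state}
\begin{cases}
dX(t)=b(t,X(t),Y(t),A(t),u(t))\,dt+\sigma(t,X(t),Y(t),A(t),u(t))\,dB(t)\\
\qquad\qquad+\int\theta(t,X(t-),Y(t-),A(t),u(t),z)\,\tilde N(dt,dz),\\
Y(t)=X(t-\delta),\qquad A(t)=\int_{t-\delta}^te^{-\rho(t-s)}X(s)\,ds,\\
X=X_0\ \text{ on }[-\delta,0].
\end{cases}
\end{equation}
The aim is to maximize, under partial information,
\begin{equation}\label{J}
J(u)=E\int_0^\infty f(t,X(t),Y(t),A(t),u(t))\,dt ,
\end{equation}
where $f$ contains a discount factor $e^{-\beta t}$.

Agram, Haadem, \O ksendal and Proske \cite{AHOP} gave sufficient and necessary maximum principles for this problem. They built on the finite horizon theory \cite{CW,OSZ} and on the case without delay \cite{HOP}. Their principles take the adjoint process as given and assume a transversality condition. The necessary one also assumes that the derivative of the state with respect to the control is square integrable on $[0,\infty)\times\Omega$. Such assumptions are restrictive, as is known from Halkin's deterministic examples \cite{Halkin}.

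One can dispense with them when the discount rate dominates the growth of the linearized equation. See \cite{AK} for ordinary differential equations and \cite{MV,OV} for diffusions. The closest result for delay equations is due to Hamaguchi \cite[Theorem 4.1]{Ham}. It concerns Brownian noise, full information, a convex control set, and a discount rate above a bound computed from the Lipschitz constants. Recent work on delays has extended the class of control sets and equations \cite{MSWZ,Cheng,LW}.

We show that the discount rate need not dominate the linearized equation when jumps are present. Let $\Lambda$ be the intensity of the nondegenerate jumps with absolutely continuous marks. Under the assumptions of Section 2 we obtain the following.
\begin{itemize}
\item If $\Lambda=\infty$, then for every $\beta>0$ each optimal control satisfies the maximum principle with an adjoint process such that $|p(t)|\le Ke^{-\beta t}$ a.s. The transversality condition follows for all competing trajectories whose $L^2$ distance from the optimal one is $o(e^{\beta t})$.
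\item Suppose that $\Lambda<\infty$ and that the other noise terms contain no delay. Let $L_0,L_1,L_2$ be the growth constants, with respect to $X,Y,A$, of the motion between these jumps. Then the same conclusion holds if
\begin{equation}\label{thr}
\beta+\Lambda>L_0+L_1e^{-\beta\delta}+L_2\int_0^\delta e^{-(\beta+\rho)s}\,ds .
\end{equation}
A cruder condition covers delay in all coefficients.
\item For $L_2=0$ and $L_0\ge0$ the principle can fail whenever the strict inequality in \eqref{thr} is reversed. For $L_1=L_2=0$ it can also fail at equality.
\end{itemize}
Thus the jump intensity adds to the discount rate. This cannot be read from the linearized equation, which for a linear drift and additive jumps does not involve the jumps at all. To our knowledge the result is new even without delay.

There are two restrictions compared with earlier work. The reward must have bounded oscillation in the state, whereas \cite{Ham} allows quadratic growth. Also, the arbitrary subfiltrations and random coefficients of \cite{AHOP} are covered only with $\Lambda=0$; otherwise they are subject to (H1) and (H3) below.

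The proof does not differentiate the state on the infinite horizon. We show, by exchanging jump marks, that any approximate solution of \eqref{state} can be imitated by an admissible trajectory at a cost proportional to its defect. The adjoint process is a multiplier for this estimate. Several ideas are borrowed. Deriving multipliers from an exact penalty is Clarke's calmness argument \cite{Clarke}. Integration by parts in the marks goes back to Bismut \cite{Bismut}, and couplings through the jumps are studied in \cite{LuoWang}. Contraction in a truncated metric was used for delay equations in \cite{HMS}. For nondegenerate Brownian noise, the idea that noise can offset instability appears in \cite{HT,Ni}.

Section 2 states the problem. Section 3 introduces the adjoint equation and recalls the sufficient principle of \cite{AHOP}. Section 4 contains the main theorem and an application to consumption. Section 5 completes the construction of the adjoint process and proves sharpness.

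\section{Statement of the problem}

Let $B$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with marks in $\R^m_0=\R^m\setminus\{0\}$ and L\'evy measure $\nu$, and let $\tilde N=N-dt\,\nu(dz)$. Their completed natural filtration is $(\F_t)$. We fix $\delta>0$, $\rho\ge0$, a continuous path $X_0:[-\delta,0]\to\R^n$ and a Borel control set $U\subset\R^l$.

We also fix an open set $O\subset\R^m_0$ and a Borel set $D\subset O$ on which $\nu$ is absolutely continuous, and put
\[
\Lambda=\nu(D)\in[0,\infty].
\]
The \emph{environment} consists of $B$, the restriction of $N$ to $D^c$, and the process $N((0,t]\times D)$. Its filtration is $(\F^0_t)$. So only information about the points with marks in $D$ is left out.

Let $\mathbb H=\R^n\times\R^{n\times d}\times L^2(\nu;\R^n)$, and regard $F=(b,\sigma,\theta)$ as an $\mathbb H$-valued function of $(t,\zeta,u,\omega)$, where $\zeta=(x,y,a)\in\R^{3n}$. Let $L^2_{\rm loc}$ denote the predictable processes $G$ with $E\int_0^T|G|^2dt<\infty$ for all $T$. For $\mathbb H$-valued $G=(G^b,G^\sigma,G^\theta)$ we write
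\[
G\,dM=G^b\,dt+G^\sigma dB(t)+\int G^\theta(z)\,\tilde N(dt,dz).
\]
An \emph{It\^o process} is a c\`adl\`ag process $\xi$ on $[-\delta,\infty)$, deterministic on $[-\delta,0]$, such that $d\xi=\dot\xi\,dM$ for some $\dot\xi\in L^2_{\rm loc}$. The corresponding bold letter denotes
\[
\bxi(t)=\Big(\xi(t-),\ \xi((t-\delta)-),\ \int_{t-\delta}^te^{-\rho(t-s)}\xi(s)\,ds\Big).
\]
Equation \eqref{state} now reads $dX=F(t,\bX,u)\,dM$. The letter $C$ denotes constants which may change from line to line. We assume the following throughout, with bounds uniform in $(t,u,\omega)$.

\medskip\noindent
\textbf{(H1)} The functions $b,\sigma,\theta,f$ are jointly measurable, with $(t,\omega)$ carrying the $\F^0$-predictable $\sigma$-field. The maps $F$ and $f$ are $C^1$ in $\zeta$, and for some $L>0$ and $\beta>0$,
\begin{align*}
|F(t,\zeta,u)-F(t,\zeta',u)|&\le L|\zeta-\zeta'|,\\
|f(t,\zeta,u)-f(t,\zeta',u)|&\le Ce^{-\beta t}(|\zeta-\zeta'|\wedge1),\\
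|F(t,0,u)|^2+|f(t,0,u)|&\le C(1+|u|^2).
\end{align*}

\noindent
\textbf{(H2)} The function $\theta$ is $C^2$ in $(\zeta,z)\in\R^{3n}\times O$. When $z$ ranges over a compact subset of $O$, the derivatives $\theta_\zeta,\theta_z,\theta_{z\zeta},\theta_{zz}$ are bounded and $\theta_z\theta_z^\top$ is uniformly positive definite.

\medskip\noindent
\textbf{(H3)} The controller's information is $\cE_t=\F_{\kappa(t)}\vee\mathcal G_t$. Here $\kappa$ is deterministic and nondecreasing, $0\le\kappa(t)\le t$, and $(\mathcal G_t)$ is any subfiltration of $(\F_t^0)$.

\medskip
For $\theta=z$, (H2) holds with $O=\R^n_0$, and $\Lambda$ can be taken to be the mass of the absolutely continuous part of $\nu$. Condition (H3) includes full, delayed and periodically updated information, as well as any information about the environment alone. If $O=D=\emptyset$, then (H2) is void and every subfiltration is allowed.

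We treat two kinds of dependence on the control.

\medskip\noindent
\textbf{(U1)} $U$ is convex, $F$ and $f$ are $C^1$ in $(\zeta,u)$, and $|F_u|^2+|f_u|\le C(1+|\zeta|^2+|u|^2)$.

\medskip\noindent
\textbf{(U2)} $\sigma$ and $\theta$ do not depend on $u$.

\medskip
The set $\A$ of admissible controls consists of the $U$-valued, $\cE$-predictable $u\in L^2_{\rm loc}$ with $E\int_0^\infty|f(t,0,u(t))|\,dt<\infty$. For such $u$, equation \eqref{state} has a unique solution $X^u$, which is an It\^o process, and $J(u)$ is finite. We put $\Phi=\sup_{u\in\A}J(u)$ and call $\hat u\in\A$ optimal if $J(\hat u)=\Phi$.

For a process $\Psi$, we take $E[\Psi(t)\mid\cE_t]$ to be its conditional expectation under $dt\otimes P$ given the $\cE$-predictable $\sigma$-field, and likewise for $\F$. This has the usual meaning for a.e.\ $t$. Indeed, $L^2(P)$ is separable, so $\cE_{t-}=\cE_t$ up to null sets for all but countably many $t$.

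\section{The sufficient maximum principle}

\subsection{The Hamiltonian and the adjoint equation}

For $\bp=(p,q,r)\in\mathbb H$ define
\[
H(t,\zeta,u,\bp)=f(t,\zeta,u)+\langle\bp,F(t,\zeta,u)\rangle .
\]
Fix $\hat u\in\A$ and let $\hat X=X^{\hat u}$. A hat on a coefficient denotes evaluation at $(t,\hat\bX(t),\hat u(t),\bp(t))$. As in \cite{AHOP}, the adjoint equation is the time-advanced BSDE
\begin{align}
dp(t)&=E[\mu(t)\mid\F_t]\,dt+q(t)\,dB(t)+\int r(t,z)\,\tilde N(dt,dz),\qquad t\ge0,\label{adj}\\
\mu(t)&=-\hat H_x(t)-\hat H_y(t+\delta)-\int_t^{t+\delta}e^{-\rho(s-t)}\hat H_a(s)\,ds .\label{mu}
\end{align}
A \emph{solution} is a process $\bp\in L^2_{\rm loc}$ satisfying \eqref{adj}--\eqref{mu}. No condition at infinity is part of this definition.

Let $\xi$ be an It\^o process vanishing on $[-\delta,0)$, and let $\xi^T=\xi1_{[0,T)}$. For any $\bp\in L^2_{\rm loc}$, Fubini's theorem gives
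\begin{equation}\label{fub}
-\int_0^T\mu\cdot\xi\,dt=\int_0^{T+\delta}\hat H_\zeta\,\bxi^T\,dt .
\end{equation}
Define the boundary term
\[
\mathcal B_T(\xi)=E\Big[p(T)\cdot\xi(T)+\int_T^{T+\delta}\hat H_\zeta\,\bxi^T\,dt\Big].
\]
If $\bp$ is a solution, the product rule and \eqref{fub} yield
\begin{equation}\label{dual}
\mathcal B_T(\xi)=p(0)\cdot\xi(0)+E\int_0^T\big(\langle\bp,\dot\xi\rangle-\hat H_\zeta\bxi\big)\,dt .
\end{equation}

We shall use a local and a global maximum condition, and a transversality condition:
\begin{align}
E[\hat H_u(t)\mid\cE_t]\,(v-\hat u(t))&\le0&&dt\otimes P\text{-a.e., for every }v\in U,\label{loc}\\
E[H(t,\hat\bX(t),v,\bp(t))-\hat H(t)\mid\cE_t]&\le0&&dt\otimes P\text{-a.e., for every }v\in U,\label{glob}\\
\limsup_{T\to\infty}\mathcal B_T(X^u-\hat X)&\ge0 .\label{trans}
\end{align}

\subsection{Sufficient conditions}

The next result is essentially \cite[Theorem 3.1]{AHOP}, with the contribution of the delay to the boundary term written out.

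\begin{theorem}\label{suff}
Assume (U1). Let $\bp$ solve \eqref{adj}--\eqref{mu} and satisfy \eqref{loc}. Suppose that \eqref{trans} holds for every $u\in\A$. Suppose also that $H(t,\cdot,\cdot,\bp(t))$ is concave on $\mathcal C\times U$, where $\mathcal C$ is a convex set in which every $\bX^u$ takes its values. Then $\hat u$ is optimal.
\end{theorem}

\begin{proof}
Let $\xi=X^u-\hat X$ and $\Psi=H(t,\bX^u,u,\bp)-\hat H-\hat H_\zeta\bxi$. By \eqref{dual},
\[
E\int_0^T\big(f(t,\bX^u,u)-\hat f\big)\,dt=E\int_0^T\Psi\,dt-\mathcal B_T(\xi).
\]
Concavity gives $\Psi\le\hat H_u(u-\hat u)$. By separability, \eqref{loc} holds for all $v$ outside a single null set. Hence $E\int_0^T\Psi1_{\{|u-\hat u|\le j\}}dt\le0$. Let $j\to\infty$, and then use \eqref{trans}.
\end{proof}

\section{The necessary maximum principle}

When $\Lambda<\infty$, let $b^\circ=b-\int_D\theta\,d\nu$. This is the drift between two points of $N$ with marks in $D$. Write $[\varphi]=\varphi(t,\zeta,u)-\varphi(t,\zeta',u)$. We need one of the following conditions.

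\medskip\noindent
\textbf{(R1)} $\Lambda<\infty$, and \eqref{thr} holds for constants $L_0\in\R$ and $L_1,L_2\ge0$ such that, for all values of the arguments,
\begin{multline}\label{mono}
(x-x')\cdot[b^\circ]+\tfrac12|[\sigma]|^2+\tfrac12\int_{D^c}|[\theta]|^2d\nu\\
\le|x-x'|\big(L_0|x-x'|+L_1|y-y'|+L_2|a-a'|\big).
\end{multline}

\noindent
\textbf{(R2)} $\beta+\Lambda/4>(2+\delta^2)(L+L^2)$.

\medskip
Taking $x=x'$ shows that \eqref{mono} forces $\sigma$ and $\theta|_{D^c}$ to be independent of $(y,a)$. Condition (R2) allows delay in every coefficient. It holds for all $\beta>0$ if $\Lambda=\infty$.

\begin{theorem}[Necessary maximum principle]\label{main}
Assume (H1)--(H3), one of (U1), (U2), and one of (R1), (R2). There is a constant $K$ such that, for every optimal control $\hat u$, equation \eqref{adj}--\eqref{mu} has a solution with the following properties.
\begin{enumerate}
\item[(i)] Almost surely $|p(t)|\le Ke^{-\beta t}$ for all $t\ge0$. For all $T\ge0$,
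\[
E\int_T^\infty\Big(|q(t)|^2+\int|r(t,z)|^2\nu(dz)\Big)dt\le K^2e^{-2\beta T}.
\]
\item[(ii)] Condition \eqref{loc} holds in case (U1), and condition \eqref{glob} holds in case (U2).
\item[(iii)] If $u\in\A$ satisfies $e^{-2\beta T}E|X^u(T)-\hat X(T)|^2\to0$ as $T\to\infty$, then
\[
E\big|p(T)\cdot(X^u(T)-\hat X(T))\big|\to0\quad\text{and}\quad\mathcal B_T(X^u-\hat X)\to0 .
\]
\end{enumerate}
\end{theorem}

The growth condition in (iii) concerns the states and not their linearization. It holds for all $u$ if, for instance, $F$ is bounded. Whenever it holds for all $u$, in case (U1), every hypothesis on $\bp$ in Theorem \ref{suff} except concavity is necessary for optimality. Passing to an a.s.\ convergent subsequence in (iii) also gives the form of transversality assumed in \cite{AHOP}, namely $E[\limsup_{T}p(T)\cdot(X^u(T)-\hat X(T))]\ge0$.

In the proof we may assume that $\Lambda<\infty$. Otherwise replace $D$ by a subset of finite measure for which (R2) still holds. This enlarges the environment, so (H1)--(H3) are preserved. We write $\omega^0$ for the environment.

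\subsection{Coupling of one jump}

We use three standard facts about Polish spaces.
\begin{enumerate}
\item[(a)] For a bounded metric, the optimal transport cost between two probability measures is the supremum of the differences of their integrals over $1$-Lipschitz functions. This is Kantorovich--Rubinstein duality \cite[Chapter 5]{Villani}.
\item[(b)] For a continuous nonnegative cost, an optimal plan can be chosen measurably when the marginals depend measurably on a parameter \cite[Corollary 5.22]{Villani}.
\item[(c)] A probability kernel into a product space has a jointly measurable disintegration \cite[Theorem 1.25]{KalRM}. A probability kernel can be realized as a measurable function of its parameter and a uniform random variable \cite[Lemma 3.22]{Kal}.
\end{enumerate}

\begin{lemma}\label{couple}
Let $0<\Lambda<\infty$ and $\eps>0$. Let $Z$ have law $\nu_1=\Lambda^{-1}\nu|_D$, and let $\eta$ be independent of $Z$ and uniform on $[0,1]$. There are $c>0$ and a measurable map $\Upsilon$, predictable in $(t,\omega^0)$, with the following property. For every fixed $(t,\omega^0,\zeta,\zeta',u)$, the variable $Z'=\Upsilon(t,\omega^0,\zeta,\zeta',u,Z,\eta)$ has law $\nu_1$, and
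\begin{equation}\label{contr}
E\big[\,|x+\theta(t,\zeta,u,Z)-x'-\theta(t,\zeta',u,Z')|\wedge c\,\big]\le\eps|\zeta-\zeta'| .
\end{equation}
\end{lemma}

\begin{proof}
We suppress $(t,\omega^0,u)$; all estimates are uniform in these variables. Let $\Gamma(\zeta,z)=x+\theta(\zeta,z)$, and let $\varrho$ be the density of $\nu_1$. For a $1$-Lipschitz function $g:\R^n\to[-c,c]$ we estimate the Lipschitz constant of
\begin{equation}\label{avg}
\zeta\mapsto\int g(\Gamma(\zeta,z))\,\varrho(z)\,dz .
\end{equation}

Let $O_1\subset O$ be compact. By (H1) and the Cauchy--Schwarz inequality, the integral over $O_1^c$ has Lipschitz constant at most $\nu_1(O_1^c)+L(\nu_1(O_1^c)/\Lambda)^{1/2}$. Choose $O_1$ so that this is at most $\eps/4$.

By (H2), $\Gamma_\zeta$ is bounded for $z$ in a compact neighbourhood $O_2\subset O$ of $O_1$. Choose a smooth $\varrho_0$ supported in $O_2$ and so close to $\varrho1_{O_1}$ in $L^1$ that the difference contributes at most $\eps/4$. Neither choice depends on $g$ or $c$.

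For smooth $g$,
\[
\nabla_\zeta(g\circ\Gamma)=\nabla_z(g\circ\Gamma)\,\theta_z^\top(\theta_z\theta_z^\top)^{-1}\Gamma_\zeta .
\]
Multiply by $\varrho_0$ and integrate by parts in $z$. By (H2), the map $\zeta\mapsto\int g(\Gamma)\varrho_0\,dz$ has Lipschitz constant at most $C_\eps c$. Mollification extends this bound to all our $g$. With $c=\eps/(2C_\eps)$, the map \eqref{avg} is therefore $\eps$-Lipschitz.

Every function that is $1$-Lipschitz for the metric $|x-x'|\wedge c$ is such a $g$, up to an additive constant. By (a) and (b), the laws of $\Gamma(\zeta,Z)$ and $\Gamma(\zeta',Z)$ have a coupling which is measurable in the parameters and has cost at most $\eps|\zeta-\zeta'|$. Given $Z$, draw the second coordinate of this coupling conditionally on the first being $\Gamma(\zeta,Z)$. Then draw $Z'$ from $\nu_1$ conditionally on $\Gamma(\zeta',\cdot)$ being equal to that second coordinate. By (c), these two draws define the required map $\Upsilon$.
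\end{proof}

\subsection{An exact penalty}

For $\mathbb H$-valued $G\in L^2_{\rm loc}$ put
\[
\|G\|_*=E\int_0^\infty e^{-\beta t}|G^b|\,dt+\Big(E\int_0^\infty e^{-\beta t}\big(|G^\sigma|^2+|G^\theta|^2_{L^2(\nu)}\big)\,dt\Big)^{1/2}.
\]

\begin{proposition}\label{pen}
Assume (R1) or (R2). There is a constant $K_0$ such that, for every $u\in\A$ and every It\^o process $\Xi$ equal to $X_0$ on $[-\delta,0]$,
\[
E\int_0^\infty f(t,\bXi,u)\,dt\le\Phi+K_0\|G\|_*,\qquad\text{where } G=\dot\Xi-F(t,\bXi,u).
\]
\end{proposition}

\begin{proof}
Assume that $\|G\|_*<\infty$. Take $c$ and $\Upsilon$ from Lemma \ref{couple}, for an $\eps$ which depends only on the data and is fixed in Step 3. If $\Lambda=0$, Step 1 is empty and the argument applies with $X=X^u$, $\Xi'=\Xi$, $u'=u$ and $\tau=\infty$.

\medskip\noindent\textbf{Step 1: Exchange of the marks.}
Let $T_1<T_2<\cdots$ be the times of the points of $N$ with marks in $D$, and let $Z_1,Z_2,\dots$ be their marks. The times belong to the environment. The marks are i.i.d.\ with law $\nu_1$ and independent of the environment, so we may write $\omega=(\omega^0,(Z_k))$.

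We use versions of all predictable processes that are predictable for the corresponding uncompleted filtrations. On $[0,T_k]$ such a process involves only $\omega^0$ and the first $k-1$ marks.

Enlarge the probability space by independent uniform variables $\eta_1,\eta_2,\dots$, and enlarge the filtration by revealing $\eta_k$ at time $T_k$. We construct new marks $Z_k'$. Put $S=(\omega^0,(Z_k'))$, $u'=u\circ S$ and $\Xi'=\Xi\circ S$. Let $X$ solve \eqref{state} with control $u'$ and with the original noise $(B,N)$. Once $Z_1',\dots,Z_{k-1}'$ are known, so are $u'$, $\bXi'$ and $\bX$ on $[0,T_k]$. We may therefore define recursively
\[
Z_k'=\Upsilon\big(T_k,\omega^0,\bX(T_k),\bXi'(T_k),u'(T_k),Z_k,\eta_k\big).
\]

Conditionally on $\omega^0$ and $(Z_j,\eta_j)_{j<k}$, the mark $Z_k'$ has law $\nu_1$. Hence $S$ has law $P$. Let $N'$ be $N$ with each $Z_k$ replaced by $Z'_k$. The points $(T_k,Z_k,\eta_k)$ form a Poisson random measure, and $N'|_D$ is its image under a predictable map which sends $\nu|_D\otimes d\eta$ to $\nu|_D$. So $N'$ has compensator $dt\,\nu(dz)$ in the enlarged filtration.

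The coefficients depend on $\omega$ only through $\omega^0$. It follows that $\Xi'$ is an It\^o process driven by $(B,N')$, with integrand $F(t,\bXi',u')+G\circ S$, and that
\begin{equation}\label{samelaw}
E\int_0^\infty f(t,\bXi',u')\,dt=E\int_0^\infty f(t,\bXi,u)\,dt .
\end{equation}

Now freeze the sequence $(\eta_k)$. The map $\omega\mapsto S$ is nonanticipating and leaves $\omega^0$ unchanged. It therefore pulls uncompleted $\F_{\kappa(t)}$-events back to $\F_{\kappa(t)}$-events and fixes the events of $\mathcal G_t$. By (H3), $u'$ is $\cE$-predictable. By Fubini's theorem, for almost every frozen sequence we have $u'\in\A$ and $X=X^{u'}$. Thus
\begin{equation}\label{adm}
E\int_0^\infty f(t,\bX,u')\,dt\le\Phi .
\end{equation}

\medskip\noindent\textbf{Step 2: A drift inequality.}
From now on we write $G$ for $G\circ S$, which has the same norm. Let $\Delta=X-\Xi'$, $\bD=(\Delta_x,\Delta_y,\Delta_a)$ and $[\varphi]=\varphi(t,\bX,u')-\varphi(t,\bXi',u')$. Between the times $T_k$,
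\[
d\Delta=\Big([b^\circ]-G^b+\int_DG^\theta d\nu\Big)dt+([\sigma]-G^\sigma)\,dB+\int_{D^c}([\theta]-G^\theta)\,\tilde N(dt,dz).
\]
At these times $\Delta(T_k)=e_k-G^\theta(T_k,Z_k')$, where
\[
e_k=X(T_k)-\Xi'(T_k-)-\theta\big(T_k,\bXi'(T_k),u'(T_k),Z_k'\big)
\]
is the difference estimated in \eqref{contr}. Let $\tau$ be the first $T_k$ with $|e_k|\ge c$, and $\tau=\infty$ if there is none.

Under (R1) let $I=0$. Under (R2) let $c_1=L+L^2$ and
\[
I(t)=2c_1\int_{t-\delta}^t\big(1+\delta(t'-t+\delta)\big)|\Delta(t')|^2dt' .
\]
For a number $s>0$ put
\begin{gather*}
V=(|\Delta|^2+I+s^2)^{1/2},\qquad \Sigma^2=|[\sigma]|^2+\int_{D^c}|[\theta]|^2d\nu,\\
\gamma^2=|G^\sigma|^2+|G^\theta|^2_{L^2(\nu)},\qquad h=|G^b|+s+\gamma^2/s .
\end{gather*}
Then $\gamma\le h$, $\gamma^2/V\le h$ and $\int_D|G^\theta|\,d\nu\le\sqrt\Lambda\,\gamma$.

Since the square root is concave, the drift of $V$ between the times $T_k$ is at most the drift of $V^2$ divided by $2V$. At a time $T_k\le\tau$,
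\[
V(T_k)1_{\{T_k<\tau\}}\le\sqrt{I(T_k)}+s+|e_k|\wedge c+|G^\theta(T_k,Z_k')| .
\]
We compensate these jumps using \eqref{contr}. It follows that $e^{-\beta t}V(t)1_{\{t<\tau\}}$ is the sum of a local martingale and an absolutely continuous process whose derivative is at most
\begin{equation}\label{drift}
e^{-\beta t}1_{\{t\le\tau\}}\big(Q+\Lambda\eps|\bD|+Ch\big),
\end{equation}
where
\[
Q=\frac1V\Big(\Delta_x\cdot[b^\circ]+\frac12\Sigma^2+\Sigma\gamma+\frac12\frac{dI}{dt}\Big)+\Lambda(\sqrt I-V)-\beta V .
\]
Here and below the constants do not depend on $s$, $u$ or $\Xi$.

Assume (R1). Then $\Sigma\le L|\Delta_x|$, so $\Sigma\gamma/V\le Lh$. Moreover $0\le|\Delta_x|-|\Delta_x|^2/V\le s$. By \eqref{mono}, for a.e.\ $t$,
\begin{equation}\label{Q1}
Q\le-(\beta+\Lambda-L_0)|\Delta_x|+L_1|\Delta_y|+L_2|\Delta_a|+Ch .
\end{equation}

Assume (R2). We have $-\Delta_x\cdot\int_D[\theta]\,d\nu\le\frac\Lambda4|\Delta_x|^2+\int_D|[\theta]|^2d\nu$, and so
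\[
\Delta_x\cdot[b^\circ]+\tfrac12\Sigma^2+\Sigma\gamma\le c_1|\bD|^2+\tfrac\Lambda4|\Delta_x|^2+\tfrac12\gamma^2 .
\]
Since $|\Delta_a|^2\le\delta\int_{t-\delta}^t|\Delta|^2dt'$, differentiating $I$ gives
\[
c_1|\bD|^2+\tfrac12\,dI/dt\le c_1(2+\delta^2)|\Delta_x|^2 .
\]
Finally $V-\sqrt I\ge|\Delta_x|^2/(2V)$. Hence, for a.e.\ $t$,
\begin{equation}\label{Q2}
Q\le\Big(c_1(2+\delta^2)-\frac\Lambda4\Big)\frac{|\Delta_x|^2}V-\beta V+h\le-c_0|\Delta_x|+h,
\end{equation}
where $c_0=\beta-(c_1(2+\delta^2)-\Lambda/4)^+>0$.

\medskip\noindent\textbf{Step 3: Integration.}
For a nonnegative process $\Psi$ write $\mathcal I_T(\Psi)=E\int_0^{T\wedge\tau}e^{-\beta t}\Psi\,dt$. Because $\Delta=0$ on $[-\delta,0]$, a pathwise change of variables gives
\[
\mathcal I_T(|\Delta_y|)\le e^{-\beta\delta}\,\mathcal I_T(|\Delta_x|),\qquad
\mathcal I_T(|\Delta_a|)\le\int_0^\delta e^{-(\beta+\rho)t}dt\ \mathcal I_T(|\Delta_x|).
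\]
In particular $\mathcal I_T(|\bD|)\le(2+\delta)\mathcal I_T(|\Delta_x|)$, and this is finite for $T<\infty$.

Under (R1), let $c_0>0$ be the difference of the two sides of \eqref{thr}. In both cases choose $\eps$ so that $\Lambda\eps(2+\delta)\le c_0/2$. The process $e^{-\beta t}V1_{\{t<\tau\}}$ is nonnegative and starts at $s$. Localizing and using \eqref{drift}--\eqref{Q2}, we get
\[
0\le s-\tfrac12c_0\,\mathcal I_T(|\Delta_x|)+C\,E\int_0^\infty e^{-\beta t}h\,dt .
\]
Neither $\Delta$ nor $\tau$ depends on $s$. Letting $T\to\infty$ and minimizing over $s>0$, we obtain
\begin{equation}\label{L1}
\mathcal I_\infty(|\bD|)\le C\|G\|_* .
\end{equation}

By compensation, Markov's inequality and \eqref{contr},
\[
Ee^{-\beta\tau}=E\sum_ke^{-\beta T_k}1_{\{T_k\le\tau\}}1_{\{|e_k|\ge c\}}\le\frac{\Lambda\eps}{c}\,\mathcal I_\infty(|\bD|).
\]
Use the Lipschitz bound on $f$ before $\tau$ and the oscillation bound after $\tau$. With \eqref{L1} this gives
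\[
E\int_0^\infty|f(t,\bXi',u')-f(t,\bX,u')|\,dt\le C\,\mathcal I_\infty(|\bD|)+C\,Ee^{-\beta\tau}\le K_0\|G\|_* .
\]
The proposition now follows from \eqref{samelaw} and \eqref{adm}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\mathcal T$ be the linear space of It\^o processes $\xi$ which vanish on $[-\delta,0]$ and for which $\xi$ and $\dot\xi$ vanish after some deterministic time.

We define a convex set $\mathcal D$ of pairs of processes $(F_1,f_1)$, containing $(0,0)$. In both cases below, $u$ ranges over the admissible controls which equal $\hat u$ after some deterministic time.
\begin{itemize}
\item In case (U1), $\mathcal D$ consists of the pairs $(\hat F_u(u-\hat u),\hat f_u(u-\hat u))$ with $u-\hat u$ bounded.
\item In case (U2), $\mathcal D$ is the convex hull of the pairs $(F(t,\hat\bX,u)-\hat F,\ f(t,\hat\bX,u)-\hat f)$.
\end{itemize}

\noindent\textbf{Step 1: Linearization of the penalty.}
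We claim that, for $\xi\in\mathcal T$ and $(F_1,f_1)\in\mathcal D$,
\begin{equation}\label{lin}
E\int_0^\infty(\hat f_\zeta\bxi+f_1)\,dt\le K_0\|\dot\xi-\hat F_\zeta\bxi-F_1\|_* .
\end{equation}
Let $\Xi=\hat X+\lambda\xi$ with $0<\lambda<1$. We first prove that
\begin{equation}\label{pre}
E\int_0^\infty(f^\lambda-\hat f)\,dt\le K_0\|\hat F+\lambda\dot\xi-F^\lambda\|_*
\end{equation}
for the following processes $F^\lambda$ and $f^\lambda$.

In case (U1), let $(F^\lambda,f^\lambda)=(F,f)(t,\bXi,\hat u+\lambda(u-\hat u))$. Then \eqref{pre} is Proposition \ref{pen}, since $\Phi=J(\hat u)$.

In case (U2), let $(F_1,f_1)$ come from controls $u_1,\dots,u_k$ with convex weights $\alpha_1,\dots,\alpha_k$. Put $u_0=\hat u$, $w_0=1-\lambda$, $w_i=\lambda\alpha_i$ and
\[
(F^\lambda,f^\lambda)=\sum_{i=0}^kw_i\,(F,f)(t,\bXi,u_i).
\]
Divide $[0,\infty)$ into intervals of length $1/j$. Divide each of these into consecutive parts in the proportions $w_0,\dots,w_k$, and let $u^j=u_i$ on the $i$th parts. Then $u^j\in\A$. The indicator of the union of the $i$th parts converges to $w_i$ weakly$^*$ in $L^\infty$.

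Let $b^\lambda$ be the drift component of $F^\lambda$, and set
\[
\Xi^j(t)=\Xi(t)+\int_0^{t\vee0}\big(b(s,\bXi,u^j)-b^\lambda(s)\big)\,ds .
\]
The integrand vanishes after a fixed time and is dominated by a square integrable process. The integrals are therefore pathwise equicontinuous and tend to zero pointwise. By dominated convergence, $E\sup_t|\Xi^j-\Xi|^2\to0$. Since $\sigma$ and $\theta$ are uncontrolled,
\[
\dot\Xi^j-F(t,\bXi^j,u^j)=\hat F+\lambda\dot\xi-F^\lambda+\big(F(t,\bXi,u^j)-F(t,\bXi^j,u^j)\big).
\]
The last bracket tends to zero in $\|\cdot\|_*$. By (H1) and the weak$^*$ convergence, $E\int f(t,\bXi^j,u^j)\,dt\to E\int f^\lambda dt$. Applying Proposition \ref{pen} to $(u^j,\Xi^j)$ and letting $j\to\infty$ gives \eqref{pre}.

In both cases the integrands in \eqref{pre} vanish after a fixed time. By dominated convergence, as $\lambda\downarrow0$,
\[
\frac{F^\lambda-\hat F}\lambda\to\hat F_\zeta\bxi+F_1\ \text{ in }L^2(dt\otimes P),\qquad
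\frac{f^\lambda-\hat f}\lambda\to\hat f_\zeta\bxi+f_1\ \text{ in }L^1(dt\otimes P).
\]
This proves \eqref{lin}.

\medskip\noindent\textbf{Step 2: The multiplier.}
Let $\mathcal K$ be the set of predictable processes $\bp=(p,q,r)$ with
\[
|p(t)|\le K_0e^{-\beta t}\ \text{ a.e.},\qquad E\int_0^\infty e^{\beta t}\big(|q|^2+|r|^2_{L^2(\nu)}\big)\,dt\le K_0^2 .
\]
This set is convex, closed and bounded in $L^2(dt\otimes P;\mathbb H)$, hence weakly compact. For square integrable predictable $G$ vanishing after some time,
\[
K_0\|G\|_*=\max_{\bp\in\mathcal K}E\int_0^\infty\langle\bp,G\rangle\,dt .
\]
Consider
\[
\mathcal L(\bp;\xi,F_1,f_1)=E\int_0^\infty\big(\hat f_\zeta\bxi+f_1-\langle\bp,\dot\xi-\hat F_\zeta\bxi-F_1\rangle\big)\,dt .
\]
It is affine and weakly continuous on the compact convex set $\mathcal K$, and affine on the convex set $\mathcal T\times\mathcal D$. For such a function, Ky Fan's minimax theorem \cite{Fan} gives
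\[
\min_{\mathcal K}\sup_{\mathcal T\times\mathcal D}\mathcal L=\sup_{\mathcal T\times\mathcal D}\min_{\mathcal K}\mathcal L .
\]
The right side is at most $0$ by \eqref{lin}. So some $\bp\in\mathcal K$ satisfies $\mathcal L\le0$ on all of $\mathcal T\times\mathcal D$. Taking first $(\pm\xi,0,0)$ and then $\xi=0$, we get
\begin{align}
E\int_0^\infty\langle\bp,\dot\xi\rangle\,dt&=E\int_0^\infty\hat H_\zeta\bxi\,dt&&\text{for all }\xi\in\mathcal T,\label{weak}\\
E\int_0^\infty\big(f_1+\langle\bp,F_1\rangle\big)\,dt&\le0&&\text{for all }(F_1,f_1)\in\mathcal D.\label{intmax}
\end{align}

\medskip\noindent\textbf{Step 3: Conclusion.}
By \eqref{weak} and Lemma \ref{ws} below, $\bp$ has a version which solves \eqref{adj}--\eqref{mu} and satisfies (i).

For (ii), fix $v\in U$ and $j\ge1$. Let $u=v$ on an arbitrary $\cE$-predictable subset of $\{t\le j,\ |\hat u(t)|\le j\}$, and $u=\hat u$ elsewhere. Inserting these controls in \eqref{intmax} gives \eqref{loc} in case (U1) and \eqref{glob} in case (U2).

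By (i) and (H1), $E\int_T^{T+\delta}|\hat H_\zeta|^2dt\le Ce^{-2\beta T}$. Hence, for $\xi=X^u-\hat X$,
\[
E|p(T)\cdot\xi(T)|+|\mathcal B_T(\xi)|\le Ce^{-\beta T}\sup_{T-\delta\le t\le T}(E|\xi(t)|^2)^{1/2}.
\]
This proves (iii). \qed

\begin{example}[Consumption with random inflows]
Let $n=m=1$, $\nu(dz)=z^{-1}e^{-z}1_{\{z>0\}}dz$ and
\[
dX(t)=\big(g(\bX(t))-u(t)\big)\,dt+\sigma(\bX(t))\,dB(t)+\int z\,N(dt,dz).
\]
Here $g$ and $\sigma$ are any Lipschitz $C^1$ functions, and $\sigma=0$ is allowed. The consumption rate lies in $U=[0,\bar u]$, and the information is $\cE_t=\F_{(t-t_0)^+}$. Let $f=e^{-\beta t}(u^\alpha/\alpha+g_0(x))$, where $0<\alpha<1$ and $g_0$ is bounded, Lipschitz and $C^1$.

Then $\Lambda=\infty$ and (U2) holds. For every $\beta>0$, Theorem \ref{main} shows that an optimal consumption rate must satisfy
\[
\hat u(t)=\max\big\{e^{\beta t}E[p(t)\mid\cE_t],\ \bar u^{\alpha-1}\big\}^{1/(\alpha-1)}\ \ge\ \min\{\bar u,K^{1/(\alpha-1)}\}\quad\text{a.e.}
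\]
So optimal consumption stays above a positive deterministic level, however unstable the delayed growth law $g$ may be.
\end{example}

\section{Existence of the adjoint process and sharpness of the threshold}

\subsection{From the multiplier to the time-advanced BSDE}

\begin{lemma}\label{ws}
If $\bp\in\mathcal K$ satisfies \eqref{weak}, then $\bp$ agrees $dt\otimes P$-a.e.\ with a solution of \eqref{adj}--\eqref{mu} for which Theorem \ref{main}(i) holds.
\end{lemma}

\begin{proof}
Define $\mu$ by \eqref{mu}, and put
\[
\chi(t)=\int_0^tE[\mu(s)\mid\F_s]\,ds,\qquad\tilde\bp=(p-\chi,q,r).
\]
For $\xi\in\mathcal T$, the product rule for $\chi\cdot\xi$ and \eqref{fub} give
\[
E\int_0^\infty\chi\cdot\dot\xi^b\,dt=-E\int_0^\infty\mu\cdot\xi\,dt=E\int_0^\infty\hat H_\zeta\bxi\,dt .
\]
So \eqref{weak} says that $E\int_0^\infty\langle\tilde\bp,\dot\xi\rangle\,dt=0$.

Fix $T$ and $G\in L^2_{\rm loc}$. Let $\xi(t)=\int_0^tG\,dM$ for $0\le t\le T$, and $\xi(t)=(T+1-t)^+\xi(T)$ for $t\ge T$. Then $\xi\in\mathcal T$, and so
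\[
E\int_0^T\langle\tilde\bp,G\rangle\,dt=E[\Theta\cdot\xi(T)],\qquad\Theta=\int_T^{T+1}(p-\chi)\,dt .
\]
Let $\bar p(t)=E[\Theta\mid\F_t]$, and let $\bar q,\bar r$ be the integrands in its martingale representation. By the product rule, the right side equals $E\int_0^T\langle(\bar p,\bar q,\bar r),G\rangle\,dt$. Since $G$ is arbitrary, $\tilde\bp=(\bar p,\bar q,\bar r)$ a.e.\ on $[0,T]$.

Thus $\chi+\bar p$ is a c\`adl\`ag version of $p$ which solves \eqref{adj} on $[0,T)$. By right continuity these versions are consistent as $T$ varies, and a.s.\ $|p(t)|\le K_0e^{-\beta t}$ for all $t$.

Put $\psi(T)=E\int_T^\infty(|q|^2+|r|^2_{L^2(\nu)})\,dt$, which is finite. Since $\mu(t)$ involves only times $\ge t$, (H1) gives
\[
E\int_T^\infty|\mu|^2dt\le C\big(e^{-2\beta T}+\psi(T)\big).
\]
Apply It\^o's formula to $|p|^2$ on $[T,T']$ and let $T'\to\infty$. We obtain
\[
\psi(T)\le2E\int_T^\infty|p||\mu|\,dt\le Ce^{-\beta T}\big(e^{-\beta T}+\psi(T)^{1/2}\big).
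\]
Hence $\psi(T)\le Ce^{-2\beta T}$.
\end{proof}

\subsection{Failure below the threshold}

In the problems below $n=m=1$, $X_0=0$ and $U=[-1,0]$. Both (U1) and (U2) hold, and \eqref{loc} coincides with \eqref{glob}. We say that $\hat u$ \emph{satisfies the maximum principle} if some solution of \eqref{adj}--\eqref{mu} satisfies \eqref{glob}, whatever its behaviour at infinity. As everywhere in this paper, $f$ has coefficient one in the Hamiltonian. Without jumps, the problem in (a) is a familiar type of abnormal problem; compare \cite{AK}.

\begin{theorem}\label{sharp}
Let $\nu_0$ be any absolutely continuous measure on $\R_0$ with finite mass $\Lambda$ and finite second moment. Let $\beta>0$.
\begin{enumerate}
\item[(a)] Let $\nu=\nu_0$, $O=D=\R_0$, $L_0\in\R$ and
\[
dX=(L_0X+u)\,dt+\int z\,N(dt,dz),\qquad f=e^{-\beta t}\arctan x .
\]
For any information as in (H3), the control $\hat u=0$ is optimal. It satisfies the maximum principle if and only if $\beta+\Lambda>L_0$.
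\item[(b)] Let $L_0,L_1\ge0$ and $\beta+\Lambda<L_0+L_1e^{-\beta\delta}$. There is a problem with full information and $\nu|_D=\nu_0$ which satisfies (H1)--(H3) and \eqref{mono} with constants $(L_0,L_1,0)$, and in which an optimal control does not satisfy the maximum principle.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $X^u\le\hat X$ for all $u$, the control $\hat u=0$ is optimal. If $\beta+\Lambda>L_0$, then (R1) holds and Theorem \ref{main} applies.

Conversely, \eqref{glob} implies $Ep(t)\ge0$. The adjoint equation gives
\[
e^{L_0T}Ep(T)=p(0)-\int_0^Te^{(L_0-\beta)t}\,E\frac1{1+\hat X(t)^2}\,dt .
\]
We have $\hat X=0$ before the first jump, so the last expectation is at least $e^{-\Lambda t}$. If $\beta+\Lambda\le L_0$, the right side tends to $-\infty$, which is a contradiction.

(b) Let $\nu$ be the sum of $\nu_0$ and an atom of mass $R$ at $z=1$. Let $O=D=\R_0\setminus\{1\}$. Put $\iota(t)=0$ if the last point of $N$ in $(0,t]$ has its mark in $D$. In all other cases, including $t\le0$, put $\iota(t)=1$.

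The process $\iota$ is adapted to the environment. It is a Markov chain which passes from $1$ to $0$ at rate $\Lambda$ and back at rate $R$. Hence
\[
\pi_R:=P(\iota(\delta)=1)\ge R/(R+\Lambda).
\]
Fix $R$ so large that
\begin{equation}\label{bigR}
\beta+\Lambda\le L_0+\pi_RL_1e^{-\beta\delta}.
\end{equation}

Take $f=e^{-\beta t}\iota(t-)\arctan x$ and
\begin{multline*}
dX=\big\{\iota(t-)\big(L_0X+L_1\iota((t-\delta)-)Y\big)+u\big\}\,dt\\
+\int_Dz\,N(dt,dz)-(1-\iota(t-))X(t-)\,N(dt,\{1\}).
\end{multline*}
Conditions (H1)--(H3) hold. When $\iota(t-)=1$, inequality \eqref{mono} is immediate. When $\iota(t-)=0$, its left side is $(-R+R/2)|x-x'|^2\le0$.

The process $W=\iota X$ vanishes while $\iota=0$. Each period with $\iota=1$ starts from $W=0$, and during it $dW/dt=L_0W+L_1W(t-\delta)+u$. So $W\le0$ for every control, and $W=0$ for $\hat u=0$. Since $J(u)=E\int_0^\infty e^{-\beta t}\arctan W\,dt$, the control $\hat u=0$ is optimal.

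Suppose that it satisfies the maximum principle. Then $p\ge0$. Consequently $\hat H_y\ge0$, and also $\hat H_a=0$. Let $\xi$ solve $d\xi=\hat F_\zeta\bxi\,dM$ with $\xi(0)=1$ and $\xi=0$ on $[-\delta,0)$. Then $\xi\ge0$, so $\mathcal B_T(\xi)\ge0$. Since $\hat f_x=e^{-\beta t}\iota(t-)$, identity \eqref{dual} gives
\[
\tilde w:=\int_0^\infty e^{-\beta t}\bar w(t)\,dt\le p(0)<\infty,\qquad\text{where } w=\iota\xi,\quad\bar w=Ew .
\]

The process $\xi$ is reset to $0$ whenever $\iota$ returns to $1$. Therefore
\[
dw(t)=\big(L_0w(t)+L_1\iota(t)w(t-\delta)\big)\,dt-w(t-)\,N(dt,D).
\]
The variable $w(t-\delta)$ vanishes unless $\iota(t-\delta)=1$. By the Markov property, $E[\iota(t)w(t-\delta)]=\pi_R\bar w(t-\delta)$. Thus
\[
\frac{d\bar w}{dt}(t)=(L_0-\Lambda)\bar w(t)+\pi_RL_1\bar w(t-\delta),\qquad\bar w(0)=1 .
\]
Multiply by $e^{-\beta t}$ and integrate over $[0,T]$. Let $T\to\infty$ along a sequence on which $e^{-\beta T}\bar w(T)\to0$. This gives
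\[
\big(\beta+\Lambda-L_0-\pi_RL_1e^{-\beta\delta}\big)\,\tilde w=1,
\]
which contradicts \eqref{bigR} because $\tilde w\ge0$.
\end{proof}

Theorems \ref{main} and \ref{sharp}(a) give a dichotomy for scalar equations with $\theta=z$, $O=D=\R_0$, and an absolutely continuous $\nu$ with finite second moment. The necessary maximum principle holds for all $\beta>0$ and all data satisfying (H1)--(H3) and (U1) or (U2) if and only if $\nu$ has infinite mass.

\end{document}
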